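# The Size of a Collision Cascade in a Vehicle Platoon with Delayed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far a chain of collisions spreads when the lead vehicle of a platoon stops and the followers run a stable, delayed, second-order consensus law. Let $V$ be the cruising speed, $r$ the spacing, $\tau$ the delay and $p$ the communication range.

For an infinite noise-free platoon on a shift-invariant graph, we bound the reach of the cascade from below by an explicit function of the ladder-height distribution of the random walk on the graph. The bound does not depend on the contact law. It is less than $p$ when the flow $V/r$ is below the wave speed of the graph, and infinite when the flow is above it. In the first case, and away from its jumps, the bound is the exact number of collisions if colliding vehicles lock together and either the stop is gradual enough or, at a fixed ratio of flow to wave speed, the position gain is small enough. This count persists in long finite platoons with a suitable tail.

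Two sharp limits follow, with $\kappa\approx0.7415$. If $V/r>\kappa p/(2\tau)$ and contacts conserve momentum, a positive fraction of a long platoon collides on every stable undirected graph of range $p$. Below this value, some graph keeps the count under $p$ for gradual stops with locking. Among shift-invariant graphs of any finite range, the least reach in an infinite platoon is exactly $\lfloor V\tau/(\kappa r)\rfloor$.

## I. Introduction

Communication delay limits the feedback gains that a networked control system can use, and with them its ability to respond to a failure. In a vehicle platoon, the central safety question is whether a local failure stays local. If one vehicle stops, how many others crash, and can the communication graph keep this number independent of the length of the platoon?

Liu, Somarakis and Motee [1] approached this question through risk measures, building on [2]. They condition the Gaussian steady state of a delayed platoon on observed collisions, compute the Average Value-at-Risk of a further collision, and bound the best value achievable over graphs. Later work treats first-order networks [3] and the entropic Value-at-Risk [4]. These results describe the joint distribution of deviations at one instant. A collision does not alter the motion, and the cruising speed does not appear.

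We keep the feedback law of [1] and follow the cascade in time. The lead vehicle stops, vehicles cannot pass through one another, and each collision changes the subsequent dynamics. The outcome is decided by a race. Vehicles arrive at the accident at the rate $V/r$, while the braking wave travels backwards through $c$ vehicles per unit time.

*Our Contributions:* Section V gives a formula $N^*$ for the size of the cascade on any shift-invariant graph of finite range, without noise. In an infinite platoon, $N^*$ bounds the reach from below for every stop and every admissible contact law (Theorem 1). For $V/r<c$, away from its jumps, it is the exact count for locking collisions when the stop is gradual or the position gain is small at fixed $V/(rc)$ (Theorem 2). Section VI proves that $V/r=c$ is the exact threshold for instantaneous stops on the path graph, in an explicit region of gains that contains the example of [1]. Section VII finds the delay-induced critical flow over all undirected graphs of a given range, and the least reach over all shift-invariant graphs. Section VIII gives numerical values. All proofs are in the Appendix.

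The closest earlier work concerns waves in platoons without contacts. For nearest-neighbour coupling, Martinec et al. [5] use a wave transfer function, compute its reflections, and observe that a change in the leader's speed changes the spacing. Signal velocities are computed in [6], [7]. These works suggest the linear response $V/c$ in Corollary 1, and Lemma 1 extends the wave transfer function to arbitrary range. Pile-ups in car-following models have been simulated in [8], and minimum time headways for look-ahead controllers are derived in [9]. To our knowledge, the exact count with contacts and the two sharp limits over graphs are new. The proofs use the Wiener–Hopf factorization of random walks [10] and an estimate on powers of a transfer function in the spirit of [11].

## II. Preliminaries

All signals vanish for $t<0$, and $\hat f$ is the Laplace transform of $f$. For a transfer function $G$, the signal with transform $G\hat f$ is written $G*f$. The imaginary unit is $\mathbf i$.

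Let $k_1,\dots,k_p\ge0$ with $k_p>0$ and $\gcd\{j:k_j>0\}=1$, and let $k_j=0$ for $j>p$. Define
$$
\lambda(\vartheta)=2\sum_j k_j(1-\cos j\vartheta),\qquad
C=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\lambda(\vartheta)\,d\vartheta\Big),\qquad
D=\sum_j j^2k_j .
$$

Consider the random walk from $0$ whose steps $\pm j$ have probabilities proportional to $k_j$. Its *ladder height* $H$ is its first strictly positive value. Put $h_j=\mathbb P(H=j)$.

All of $h_1,\dots,h_p$ are positive. Indeed, take allowed steps with sum $j-p$, precede them by many steps $-p$, and follow them by equally many steps $+p$. This path stays nonpositive, and one more step $+p$ reaches $j$.

The Wiener–Hopf factorization of a symmetric walk [10, §17] states that
$$
\lambda(\vartheta)=C\,\Big|1-\sum_j h_je^{\mathbf i j\vartheta}\Big|^2, \tag{1}
$$
where the constant is identified by Jensen's formula. Letting $\vartheta\to0$ gives $D=C(\mathbb EH)^2$. We write
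$$
b_m=\mathbb E\min(H,m)=\sum_{j=0}^{m-1}\mathbb P(H>j),
$$
so that $1=b_1<\dots<b_p=b_{p+1}=\dots=\mathbb EH$.

## III. Problem Statement

The lead vehicle has label $0$, and its followers have labels $1,\dots,n$, where $n\le\infty$. Until time $0$, vehicle $i$ has position $x_i(t)=Vt-ir$. Define its *lag* and the *compression* of the $i$'th pair by
$$
y_i(t)=Vt-ir-x_i(t),\qquad e_i=y_{i-1}-y_i .
$$
The distance between vehicles $i-1$ and $i$ is $r-e_i$, so pair $i$ *collides* when $e_i=r$. In these variables the closed loop of [1] is
$$
\ddot y_i(t)=\sum_j k_{ij}\big[(\dot y_j-\dot y_i)+\beta(y_j-y_i)\big](t-\tau),\qquad i\ge1. \tag{2}
$$
There is no noise except in Theorem 4(a).

The lead vehicle performs a prescribed *stop*. Its lost speed $w=\dot y_0$ is nondecreasing and equals $V$ after a finite time. An instantaneous stop has $w=V$ for all $t\ge0$. We call a stop *gradual* when $\|\dot w\|_2$ is small. Constant deceleration over a time $T$ gives $\|\dot w\|_2=V/\sqrt T$.

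The weights $k_{ij}=k_{ji}\ge0$ have *range* $p$ if they vanish for $|i-j|>p$. A graph is *shift-invariant* if $k_{ij}=k_{|i-j|}$ between followers, with $k_j$ as in Section II and with these conventions at the ends:

* Links that would point past the leader are attached to it, so $k_{0i}=k_i+\dots+k_p$. Equivalently, $y_i=y_0$ and $e_i=0$ for $i\le0$.
* For finite $n\ge p$, links that would point past the tail are folded back, which adds $k_{2n+1-i-j}$ to $k_{ij}$. Equivalently, $y_{2n+1-i}=y_i$.

For $p=1$ this is the usual path graph.

Vehicles continue to transmit after a collision. A motion is *admissible* if:

1. every $y_i$ is continuous and every $e_i\le r$;
2. each follower obeys (2), in integrated form, until it first touches a neighbour;
3. each $y_i$ grows at most polynomially in $t$.

Nothing else is assumed about contacts. Two more specific notions will be used.

* Contacts in a finite platoon *conserve momentum* if the sum of the equations of motion over $i\ge m$ holds until pair $m$ collides.
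* Under *locking*, vehicles that touch stay attached. A group that contains vehicle $0$ follows the prescribed stop. Any other group moves with its total momentum under the sum of its inputs.

Elastic, inelastic and locking contacts all conserve momentum in this sense.

The *reach* $N\in\{0,1,\dots,\infty\}$ is the supremum of the labels of the pairs that collide, and is $0$ if none does. The *problem* is to find $N$ as a function of the graph, the gains and the flow $V/r$, and to find how small the delay allows it to be.

## IV. Preliminary Results

### A. Internal Stability

For $\lambda>0$, all roots of $s^2+\lambda(s+\beta)e^{-s\tau}$ lie in $\operatorname{Re}s<0$ if and only if $(\lambda\tau,\beta\tau)$ belongs to
$$
S=\big\{(\vartheta\sin\vartheta,\ s_2):\ 0<\vartheta<\pi/2,\ \ 0<s_2<\vartheta\cot\vartheta\big\};
$$
see [2], [12]. A point of $S$ stays in $S$ when either coordinate is decreased to a positive value.

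Let $L$ be the Laplacian with the row and column of the leader removed, and let $\Lambda=\|L\|$. For an infinite shift-invariant graph, $\Lambda=\max\lambda$, and its finite versions have no larger norm. We call the platoon *stable* if $(\Lambda\tau,\beta\tau)\in S$. The condition imposed on the full Laplacian in [1] implies this one. Stability gives $\Lambda\tau<\pi/2$, $\beta\tau<1$, and
$$
\tau\sqrt{\beta\Lambda}<\kappa:=\max_{0<\vartheta<\pi/2}\vartheta\sqrt{\cos\vartheta}\approx0.7415 . \tag{3}
$$
The constant $\kappa$ is approached within $S$.

### B. A One-Way Recursion

For the rest of this section, the platoon is infinite, stable and shift-invariant. Put $a(s)=s^2e^{s\tau}/(s+\beta)$. By stability, $a(s)\notin[-\Lambda,0]$ when $\operatorname{Re}s\ge0$ and $s\ne0$. Hence
$$
Q(\zeta)=a(s)+\sum_jk_j(2-\zeta^j-\zeta^{-j})
$$
has no zero on the unit circle. Since $Q(\zeta)=Q(1/\zeta)$, it has exactly $p$ zeros $\zeta_1,\dots,\zeta_p$ inside the circle. Define $z_j(s)$, $\bar z_m(s)$ and $\gamma(s)$ by
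$$
\prod_{l=1}^p(1-\zeta_lu)=1-\sum_{j}z_ju^j,\qquad
\bar z_m=1-\sum_{j\le m}z_j,\qquad \gamma=\frac{\bar z_p}{s}.
$$

**Lemma 1.** *The $z_j$ are bounded on $\operatorname{Re}s\ge0$ and analytic near each point of this set, with $z_j(0)=h_j$ and $\gamma(0)=(\beta C)^{-1/2}$. Suppose that $y_1,\dots,y_m$ are continuous with polynomial growth, and that all vehicles $i>m$ obey (2). Then*
$$
\sum_{l=1}^{m+1}\bar z_{m+1-l}\,\hat e_l=\gamma\hat w,\qquad\qquad
\hat e_i=\sum_jz_j\,\hat e_{i-j}\quad(i\ge m+2). \tag{4}
$$

Behind the last collision, the bidirectional platoon therefore acts as a look-ahead chain.

### C. Approximate Averaging

Write the solution of $f_i=\sum_jz_jf_{i-j}$, $i\ge1$, as $f_i=\sum_{l=0}^{p-1}P_{i,l}(s)f_{-l}$. Then $\pi_{i,l}=P_{i,l}(0)$ is the probability that a chain descending from $i$ by independent copies of $H$ first becomes nonpositive at $-l$. We have
$$
\pi_{i,l}\ge\pi_*:=(\min_{j\le p}h_j)^p>0\qquad(i\ge1).
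$$
For $i\le p$, use $i-1$ unit steps and one step $l+1$. Each later value is an average of the preceding $p$ values.

Define
$$
\psi(s)=\frac{s}{\sqrt{D\,(\beta+(1-\beta\tau)s)}},\qquad
\gamma_0(s)=\frac1{\sqrt{C\,(\beta+(1-\beta\tau)s)}} .
$$
The function $(s+b)^{-1/2}$ is the transform of the positive decreasing function $e^{-bt}/\sqrt{\pi t}$. So $\gamma_0$ has a positive kernel of mass $(\beta C)^{-1/2}$, and $\psi$ is a Bernstein function with $\psi(0)=0$. Consequently there is a nondecreasing process $U_x\ge0$ with $\mathbb Ee^{-sU_x}=e^{-\psi(s)x}$ [13, Ch. 5].

**Lemma 2.** *Let $(\Lambda\tau,\beta_0\tau)\in S$, $0<\beta\le\beta_0$ and $\ell=\log(2+1/(\beta\tau))$. There is a constant $K$, depending only on the graph, $\tau$ and $\beta_0$, such that every absolutely continuous $f$ with $f(0)=0$ and $\dot f\in L^2$ satisfies*
$$
\big|(z_j*f)(t)-h_jf(t)\big|+\big|(P_{i,l}*f)(t)-\pi_{i,l}\,\mathbb Ef(t-U_i)\big|\le K\sqrt\ell\,\|\dot f\|_2 \tag{5}
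$$
*for all $i,j,l,t$. Moreover, put $\phi=\gamma*w$ and*
$$
\eta=\|\phi-\gamma_0*w\|_\infty+\sqrt\ell\,\|\dot\phi\|_2 .
$$
*Then $\eta\le KV\ell$ for every stop, and $\eta\le K_\beta\|\dot w\|_2$, where $K_\beta$ may also depend on $\beta$.*

The impulse responses of a delayed platoon can change sign. Estimate (5) replaces the missing maximum principle, uniformly along the platoon.

## V. Size of Cascading Collisions

For a shift-invariant graph, define the wave speed $c$, the Mach number $M$ and the load $W$ by
$$
c=\sqrt{\beta D},\qquad M=\frac{V}{rc},\qquad W=\frac{V}{r\sqrt{\beta C}}=M\,\mathbb EH .
$$
The formula for the size of the cascade is
$$
N^*=\#\big\{m\ge1:\ \mathbb E\min(H,m)<M\,\mathbb EH\big\}. \tag{6}
$$
Thus $N^*=0$ if $W\le1$, $N^*\le p-1$ if $M\le1$, and $N^*=\infty$ if $M>1$.

### A. Arbitrary Contacts

**Theorem 1.** *In an infinite stable shift-invariant platoon, every stop and every admissible motion satisfy $N\ge N^*$. In particular, infinitely many pairs collide if $M>1$.*

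### B. Locking Contacts

**Theorem 2.** *Consider an infinite stable shift-invariant platoon with locking contacts. Suppose that $M<1$ and $\delta:=\min_m|W-b_m|>0$. Let $\beta_0$ and $\ell$ be as in Lemma 2. There are constants $K$ and $K_\beta$, with the dependence stated there, such that the following holds. If*
$$
\text{(a)}\ \ \|\dot w\|_2\le\delta r/K_\beta\qquad\text{or}\qquad\text{(b)}\ \ V\ell\le\delta r/K,
$$
*then pairs $1,\dots,N^*$ collide in this order, and no other pair ever collides. The same conclusion holds, for all time, in the finite platoon with any sufficiently large $n$.*

Condition (a) covers every stable design once the stop is gradual enough. Condition (b) allows instantaneous stops. Since $V=Mr\sqrt{\beta D}$, it holds at fixed $M$ for all small $\beta$, on any such graph with $\Lambda\tau<\pi/2$.

The formula has two main thresholds. The first collision appears at $V/r=\sqrt{\beta C}$, which is set by the geometric mean of the Laplacian spectrum. The cascade becomes unbounded at $V/r=\sqrt{\beta D}$, which is set by the curvature of $\lambda$ at zero. The delay does not appear in (6), but it restricts the gains that may be used.

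### C. Unconstrained Linear Motion

In [1], a collision is an event of the linear system and does not affect the motion. With that convention, the threshold needs no condition on the stop.

**Corollary 1.** *Let an infinite stable shift-invariant platoon obey (2) for all time. For every stop, $\sup_te_i(t)\to V/c$ as $i\to\infty$. Hence finitely many distances reach zero if $M<1$, and all but finitely many do if $M>1$.*

## VI. Cascading Collisions on Special Graph Topologies

### A. The Path Graph

For the path with weight $k$, we have $H=1$, $C=D=k$ and $c=\sqrt{\beta k}$. The two thresholds coincide.

**Theorem 3.** *Let $0<\beta\le k\le1/(7\tau)$. The path platoon is then stable, and the following holds for every stop, including an instantaneous one. If $M<1$, no pair collides, for any $n\le\infty$. If $M>1$, $n=\infty$ and contacts lock, every pair collides.*

### B. Two Neighbours on Each Side

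**Example 1.** Let $k_1=k_2=k$ and $\varphi=(1+\sqrt5)/2$. Then
$$
\lambda(\vartheta)=k\varphi^2\,\big|(1-e^{\mathbf i\vartheta})(1+\varphi^{-2}e^{\mathbf i\vartheta})\big|^2 .
$$
So $C=\varphi^2k$, $D=5k$ and $(h_1,h_2)=(\varphi^{-1},\varphi^{-2})$. The value of $N^*$ is $0$, $1$ or $\infty$ according as $V/(r\sqrt{\beta k})$ is below $\varphi$, between $\varphi$ and $\sqrt5$, or above $\sqrt5$.

## VII. Time-Delay Induced Fundamental Limits on the Size of a Cascade

### A. The Critical Flow over All Graphs

The first limit applies to arbitrary symmetric weights, which may vary along the platoon and with $n$.

**Theorem 4.** *Put $\mu=2V\tau/(\kappa pr)$.*

*(a) Let $\mu>1$ and fix a stop. In every stable platoon of $n$ followers with range $p$ and momentum-conserving contacts, at least*
$$
(1-\mu^{-1/4})(1-\mu^{-1})\,n-O(1) \tag{7}
$$
*pairs collide. The $O(1)$ term does not depend on $n$, the graph or $\beta$. Suppose in addition that independent white noises of magnitude at most $g$ act on the followers' accelerations from time $0$. Then, for large $n$, the same count holds with probability at least*
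$$
1-\exp\Big(-\frac{(\mu^{-1/2}-\mu^{-1})^2V^3}{3g^2r}\Big).
$$
*For a fixed shift-invariant design with $M>1$, both bounds hold with $M$ in place of $\mu$.*

*(b) Let $\mu<1$. There is a stable shift-invariant design of range $p$ in which, for each sufficiently gradual stop and all large $n$, locking contacts without noise produce fewer than $p$ collisions.*

Thus $\kappa p/(2\tau)$ is the exact flow at which a stop becomes a global failure on every graph. Information can travel through $p/\tau$ vehicles per unit time, but the law (2) can protect only about $37\%$ of that flow.

### B. The Best Achievable Reach

**Theorem 5.** *Fix $V$, $r$ and $\tau$. Over all infinite stable shift-invariant platoons of any finite range, all stops and all admissible motions,*
$$
\min N=\Big\lfloor\frac{V\tau}{\kappa r}\Big\rfloor .
$$
*The minimum is attained by triangular weights $k_j\propto p+1-j$ with large $p$, a gradual stop and locking contacts.*

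## VIII. Case Studies

The path example of [1] has $k=\beta=1$, $\tau=0.04$ and $r=2$, so Theorem 3 applies with $c=1$. Without noise, no stop from a speed $V<2$ causes a collision, whatever the length of the platoon. By Theorem 4(a), every stop from $V>2$ causes a number of collisions proportional to $n$. The steady-state distribution of the distances is independent of $V$, so a risk measure computed from it cannot separate these two cases.

For a highway example, take $V=30$ m/s, $r=2$ m and $\tau=0.1$ s. Then $2V\tau/(\kappa r)\approx4.05$. No stable graph of range $4$ contains the cascade, while a graph of range $5$ does so for gradual stops with locking. In an infinite platoon, no shift-invariant graph of any finite range reduces the reach below $2$.

## IX. Conclusion and Discussion

Under the conditions of Theorem 2, the size of a collision cascade is given by the ladder heights of the communication graph. It changes from less than $p$ to a positive fraction of a long platoon when the flow passes the wave speed. Optimizing over graphs gives two sharp limits imposed by the delay.

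The exact counts are for noise-free platoons without actuator limits. For an instantaneous stop with locking and gains outside Theorems 2(b) and 3, we prove only the lower bound, and overshoot may cause further collisions. Determining the count there is open. Directed graphs, and noise of fixed strength acting during the cascade, are other natural next cases.

## Appendix

The letter $K$ denotes constants that may change from line to line.

**Proof of Lemma 1.** Away from $s=0$, the $z_j$ are symmetric functions of the zeros inside the unit circle, so they are analytic and bounded by $2^p$. Also, $Q(\zeta)$ is a nonzero multiple of $(1-\sum z_j\zeta^j)(1-\sum z_j\zeta^{-j})$.

The vehicles $i>m$ solve a linear delay equation in the space of square-summable sequences. For large $\operatorname{Re}s$, their transforms are therefore square summable and satisfy
$$
a\hat y_i+\sum_jk_j(2\hat y_i-\hat y_{i-j}-\hat y_{i+j})=0 .
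$$
By the factorization, $u_i=\hat y_i-\sum_jz_j\hat y_{i-j}$ obeys $u_i=\sum_jz_ju_{i+j}$ for $i>m$. The characteristic roots $1/\zeta_l$ of this recursion lie outside the unit circle, so $u_i=0$. Substituting $\hat y_i=\hat w/s-\sum_{l\le i}\hat e_l$ into $u_{m+1}=0$ gives the first identity in (4). The relation $u_{i-1}-u_i=0$ gives the second.

At $a=0$, the function $Q$ has a double zero at $1$ and no other zero on the circle, by the gcd condition. Put
$$
\alpha=\frac{se^{s\tau/2}}{\sqrt{D(s+\beta)}},\qquad\text{so that } a=D\alpha^2 .
$$
Since $Q(e^{-\theta})=D\alpha^2-D\theta^2+O(\theta^4)$, the two zeros near $1$ are $e^{\mp\theta}$, where $\theta=\alpha+O(\alpha^3)$ is analytic in $\alpha$. The zero $\zeta_1=e^{-\theta}$ is inside the circle for small $s>0$. It cannot cross the circle while $\operatorname{Re}s\ge0$ and $s\ne0$. The other $p-1$ inner zeros stay in a smaller disc. Hence the $z_j$ are analytic in $\alpha$ near $0$.

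The polynomial $1-\sum h_ju^j$ has no zero in the open unit disc. Comparing zeros in (1) thus gives $z_j(0)=h_j$. Differentiating this polynomial at $u=1$ gives $\prod_{l\ge2}(1-\zeta_l)=\mathbb EH$ at $s=0$. Therefore
$$
\bar z_p=(1-e^{-\theta})\prod_{l\ge2}(1-\zeta_l)=\alpha\,\mathbb EH+O(\alpha^2), \tag{8}
$$
and $\gamma(0)=\mathbb EH/\sqrt{\beta D}=(\beta C)^{-1/2}$. $\square$

**Proof of Lemma 2.** Let $\epsilon(\omega)=\min\{1,|\omega|/\sqrt{|\omega|+\beta}\}$. We first show that, at $s=\mathbf i\omega$,
$$
|z_j-h_j|+|P_{i,l}-\pi_{i,l}e^{-\psi i}|\le K\epsilon(\omega). \tag{9}
$$
Fix a small $s_0>0$ independent of $\beta$.

*High frequencies.* Let $|\omega|\ge s_0$ and $\beta\in[0,\beta_0]$. Then $a(\mathbf i\omega)$ avoids $[-\Lambda,0]$; for $\beta=0$ this follows from $\Lambda\tau<\pi/2$. As $|\omega|\to\infty$, we have $|a|\to\infty$ and $\zeta_l\to0$. By compactness, all the $\zeta_l$ stay in a fixed smaller disc. They are the eigenvalues of the companion matrix of the recursion, whose entries are bounded. So $|P_{i,l}|\le K\rho^i$ for some $\rho<1$. Since $\epsilon$ is bounded below in this range, (9) follows.

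*Low frequencies.* For $|\omega|\le s_0$, both $|\alpha|^2$ and $|\psi|^2$ are comparable to $\omega^2/(|\omega|+\beta)\le s_0$. The bound on $z_j$ follows from analyticity in $\alpha$. Separating the simple eigenvalue $\zeta:=\zeta_1$ of the companion matrix gives
$$
P_{i,l}=\nu_l(\alpha)\,\zeta^i+\tilde P_{i,l}(\alpha),\qquad|\tilde P_{i,l}|\le K\rho^i, \tag{10}
$$
with $\nu_l$ and $\tilde P_{i,l}$ analytic in a fixed disc around $\alpha=0$.

Since $(s+\beta)e^{-s\tau}=\beta+(1-\beta\tau)s+O(s^2)$, both $\alpha$ and $\theta$ equal $\psi+O(|\psi|^3)$. Also
$$
\operatorname{Re}\psi=|\psi|\sin\Big(\tfrac12\arctan\frac{(1-\beta\tau)|\omega|}{\beta}\Big)\ge\frac{|\psi|\,|\omega|}{K(|\omega|+\beta)} .
$$
Hence $|\theta-\psi|\le K|\omega|\operatorname{Re}\psi\le\frac12\operatorname{Re}\psi$ if $s_0$ is small. For $x\ge0$ it follows that
$$
|\zeta^x-e^{-\psi x}|\le x|\theta-\psi|\,e^{-x\operatorname{Re}\psi/2}\le K|\omega|\,e^{-x\operatorname{Re}\psi/4}. \tag{11}
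$$
Now $P_{i,l}-\pi_{i,l}e^{-\psi i}$ equals
$$
[\nu_l(\alpha)-\nu_l(0)]\zeta^i+\nu_l(0)[\zeta^i-e^{-\psi i}]+[\tilde P_{i,l}(\alpha)-\tilde P_{i,l}(0)]+\tilde P_{i,l}(0)[1-e^{-\psi i}].
$$
The four terms are at most $K|\alpha|$, $K|\omega|$, $K|\alpha|$ and $Ki\rho^i|\psi|$. This proves (9).

*Time domain.* Let $G$ be either difference in (9). It is bounded and analytic in the right half-plane, and it is analytic and zero at $s=0$. So $G/s$ is the transform of an $L^2$ function. By Plancherel's theorem, its squared norm is at most $K\int\epsilon^2\omega^{-2}d\omega\le K\ell$. The Cauchy–Schwarz inequality applied to $G*f=(G/s)*\dot f$ gives (5).

In the same way, $\gamma=\sum_j(h_j-z_j)/s$ has a kernel of $L^2$ norm at most $K\sqrt\ell$. The measure $dw$ has mass $V$, so $\|\dot\phi\|_2\le KV\sqrt\ell$. Since $\gamma$ is bounded, we also have $\|\dot\phi\|_2\le K_\beta\|\dot w\|_2$.

Finally, $s\gamma_0=\psi\,\mathbb EH$. By (8), $|(\gamma-\gamma_0)/s|$ is at most $K/(|\omega|+\beta)$ for $|\omega|\le s_0$, and it is at most $K|\omega|^{-3/2}$ otherwise. The kernel of $(\gamma-\gamma_0)/s$ is therefore bounded by $K\ell$ and has $L^2$ norm at most $K_\beta$. Its convolution with $dw$ is $\phi-\gamma_0*w$. This gives both bounds on $\eta$. $\square$

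**Proof of Theorem 1.** Suppose that $N<\infty$. Then (4) holds with $m=N$. By polynomial growth and analytic continuation, it holds for all real $s>0$.

For small $s>0$, every $\bar z_j(s)$ is positive. Indeed, $\bar z_j(0)=\mathbb P(H>j)>0$ for $j<p$, and $\bar z_j=s\gamma$ for $j\ge p$. Since $e_l\le r$, we have $s\hat e_l(s)\le r$, and so
$$
\gamma(s)\,s\hat w(s)\le r\sum_{j=0}^N\bar z_j(s).
$$
Letting $s\downarrow0$ gives $W\le b_{N+1}$. Hence $N^*\le N$. $\square$

**Proof of Theorem 2, infinite platoon.** By Lemma 2, either hypothesis makes $\eta/(\delta r)$ smaller than any prescribed constant. Note that $\delta\le1$, that $N^*\le p-1$, and that $\gamma_0*w$ increases to $rW$.

We use induction on $m=0,\dots,N^*$, with $T_0=0$. The hypothesis at stage $m$ is:

* pairs $1,\dots,m$ have locked at times $T_1<\dots<T_m$, and no other pair has collided by time $T_m$;
* the signals $e_1,\dots,e_m$, which equal $r$ after locking, satisfy $\sqrt\ell\,\|\dot e_l\|_2\le K\eta$.

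There are at most $p$ stages, so the constants remain bounded.

Let all vehicles $i>m$ obey (2) forever. This auxiliary motion agrees with the true one until the next collision. By (4), its compression $f=e_{m+1}$ is
$$
f=\phi-\sum_{l=1}^m\bar z_{m+1-l}*e_l .
$$
The $\bar z_j$ are bounded, so $\sqrt\ell\,\|\dot f\|_2\le K\eta$. By (5),
$$
\big|f(t)-(\gamma_0*w)(t)+r(b_{m+1}-1)\big|\le K\eta\qquad(t\ge T_m). \tag{12}
$$

Let $T_{m+1}\le\infty$ be the first time that $f=r$. By causality, freezing $f$ at $T_{m+1}$ does not affect $P_{i,0}*f$ up to that time. With $e_{m+1}$ denoting the frozen signal, (4) and (5) give
$$
e_{m+1+i}(t)\le\sum_{l=0}^{p-1}\pi_{i,l}\sup e_{m+1-l}+K\eta\qquad(i\ge1,\ t\le T_{m+1}). \tag{13}
$$
Every supremum here is at most $r$.

*Case $m<N^*$.* Here $W\ge b_{m+1}+\delta$. By (12), $f>r$ for large $t$, so $T_{m+1}<\infty$. The term $l=p-1$ in (13) has label $m+2-p\le0$, so it vanishes. Thus
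$$
e_{m+1+i}(t)\le r(1-\pi_*)+K\eta\le r(1-\pi_*/2)\qquad(i\ge1,\ t\le T_{m+1}). \tag{14}
$$
Pair $m+1$ is therefore the next to collide, and it collides alone. Freezing does not increase $\|\dot f\|_2$, so the hypothesis holds at stage $m+1$.

*Case $m=N^*$.* Here $W\le b_{m+1}-\delta$, so (12) gives $f\le r(1-\delta/2)$ for $t\ge T_m$. For earlier times, (14) from the previous stage applies. Hence $f\le r(1-\delta\pi_*/2)$ at all times, and $T_{m+1}=\infty$. Since $\pi_{i,0}\ge\pi_*$, (13) yields
$$
\sup_{i>N^*}\ \sup_t\ e_i(t)\le r(1-\delta\pi_*^2/4). \tag{15}
$$
No further collision occurs. Each $e_i$ is bounded by (5) and (12), so the motion is admissible. $\square$

**Proof of Theorem 2, finite platoon.** Behind the locked vehicles, a disturbance advances by at most $p$ labels per delay. For large $n$, the finite and infinite platoons therefore agree up to time $T_{N^*}$. Let the unlocked vehicles of the finite platoon then obey (2) forever, and call their compressions $e_i^{(n)}$. By (15), it suffices to prove
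$$
e_i^{(n)}(t)\le e_i(t)+o(1)\qquad(n\to\infty), \tag{16}
$$
uniformly in $i$ and $t$. In words, reflections from the tail only relieve the compression.

*Step 1: an exact formula.* Relabel so that the last vehicle of the locked group is $0$, and let $n$ count the vehicles behind it. Constants may now depend on everything except $n$, $i$ and $t$. Shrink $s_0$ so that the functions in (10) are analytic in $|s|\le s_0$, with $\rho e^{|\theta|}$ bounded below $1$ there.

Put $\mathbf y=(\hat y_0,\dots,\hat y_{1-p})^T$. The vector $s^2\mathbf y$ is entire and equals $V\mathbf 1$ at $s=0$. Also, $\mathbf y$ is integrable on $|\omega|\ge s_0$, because the compressions of the locked pairs have derivatives in $L^2$. Write $P_i$ and $\nu$ for the rows $(P_{i,l})_l$ and $(\nu_l)_l$, where $P_{-l}$ is the $l$'th coordinate row.

The sequence $(P_i+P_{2n+1-i})\mathbf y'$ solves the transformed equations and has the symmetry of the folded tail. It has the required boundary values if $(I+A)\mathbf y'=\mathbf y$, where row $l$ of $A$ is $P_{2n+1+l}$. Thus
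$$
\hat e_i^{(n)}-\hat e_i=-(P_{i-1}-P_i)(\mathbf y-\mathbf y')-(P_{2n+1-i}-P_{2n+2-i})\mathbf y' . \tag{17}
$$
For $|\omega|\ge s_0$, this is $O(\rho^n|\mathbf y|)$.

*Step 2: low frequencies.* Let $\Omega$ consist of the circle $|s|=c/(8n)$ and the two imaginary segments $c/(8n)\le|\omega|\le s_0$. Put $\chi=(\zeta^l)_{l=0}^{p-1}$, $R=\nu\chi$ and $F=\zeta^{2n+1}$. By (10), $A=F\chi\nu+O(\rho^n)$.

We have $R(0)=1$, and $R'(0)$ is real. With $n'=2n+1-cR'(0)$,
$$
RF=\exp\big(-n'\psi+O(|s|^2+n|s|^3)\big).
$$
The quantity $|1+e^{-n'\psi}|$ is at least $1$ on the circle and at least $1-e^{-n\omega^2/K}$ on the segments. For small $s_0$ and large $n$, it follows that on $\Omega$
$$
1+RF=(1+e^{-n'\psi})\big(1+O(|s|+1/n)\big),\qquad|1+RF|\ge\frac1{Kn}. \tag{18}
$$
Inverting the rank-one perturbation of $I$ gives, up to errors $O(n^K\rho^n)$,
$$
\mathbf y-\mathbf y'=\frac{F\,\nu\mathbf y}{1+RF}\,\chi,\qquad
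\nu\mathbf y'=\frac{\nu\mathbf y}{1+RF}.
$$
Here $\nu\mathbf y=V/s^2+O(1/|s|)$.

Let $o_i=\sum_ll\,\pi_{i,l}$ and $\Delta_i=o_{i-1}-o_i$. By (10), $\Delta_i=O(\rho^i)$. The number $i+o_i$ is the mean of the first partial sum of ladder heights that is at least $i$. It is nondecreasing in $i$, so $\Delta_i\le1$.

The vector $\chi^-=(\zeta^{-l})_l$ satisfies $P_i\chi^-=\zeta^i$, and $\chi_l=\chi_l^--2l\theta+O(s^3)$. With (10) and $\theta=s/c+O(s^2)$, this gives
$$
(P_{i-1}-P_i)\chi=\frac sc\,(\zeta^i-2\Delta_i)+O(s^2).
$$
Moreover, $2\Delta_i=\Delta_i(\zeta^i+\zeta^{-i})+O(s)$. Insert these expressions into (17), and replace $\zeta$ by $e^{-\psi}$ using (11) and (18). On the circle this replacement is immediate, since $n|s|$ is bounded. We obtain, on $\Omega$,
$$
\hat e_i^{(n)}-\hat e_i=-\hat q_i+O\Big(\frac{e^{-n|s|^2/K}}{|1+e^{-n'\psi}|}\Big), \tag{19}
$$
where
$$
\hat q_i=\frac{V(1-\Delta_i)}{cs}\cdot\frac{e^{-\psi(2n+1+i)}+e^{-\psi(2n+1-i)}}{1+e^{-n'\psi}} .
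$$

The function $e^{-\psi x}/(s(1+e^{-n'\psi}))$ is the transform of $\sum_{j\ge0}(-1)^j\,\mathbb P(U_{x+jn'}\le t)$. The terms of this series decrease in size, so its sum lies in $[0,1]$. Hence $q_i$ is bounded and nonnegative.

*Step 3: inversion.* Let $u=e_i^{(n)}-e_i+q_i$. This signal is bounded, since the finite platoon is exponentially stable. Inside the circle, $\hat u$ is analytic except at $0$, where it therefore has at most a simple pole. By (19), the residue is $O(1/n)$.

Move the inversion contour to the imaginary axis, passing to the left of $0$ along the circle. On this contour $|e^{st}|\le1$ for $t\ge0$. The semicircle contributes $O(1/n)$. The part $|\omega|\ge s_0$ is exponentially small in $n$, by Step 1 and because $\operatorname{Re}\psi\ge\sqrt{|\omega|}/K$ there.

On the segments, the phase $n'\operatorname{Im}\psi$ has derivative of order $n$, and
$$
K\,|1+e^{-n'\psi}|\ge\min(1,n\omega^2)+\operatorname{dist}(n'\operatorname{Im}\psi,\ \pi+2\pi\mathbb Z).
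$$
By (19), the $j$'th period of the phase contributes $O\big(n^{-1}e^{-j^2/(Kn)}\log(2+n/j^2)\big)$. The sum over $j\ge1$ is $O(n^{-1/2})$. So $\|u\|_\infty=O(n^{-1/2})$, and $q_i\ge0$ gives (16). $\square$

**Proof of Corollary 1.** With $m=0$, (4) gives $e_{1+i}=P_{i,0}*\phi$. For each $\omega\ne0$, both $P_{i,0}$ and $e^{-\psi i}$ tend to zero as $i\to\infty$. By (9) and dominated convergence, the argument for (5) shows that $e_{1+i}(t)-\pi_{i,0}\mathbb E\phi(t-U_i)\to0$ uniformly in $t$.

The signal $\phi-\gamma_0*w$ has an integrable Fourier transform, so its average over $U_i$ also tends to zero uniformly. The average of $\gamma_0*w$ has supremum $rW$. By the renewal theorem, $\pi_{i,0}\to1/\mathbb EH$. Hence $\sup_te_i\to rW/\mathbb EH=V/c$. $\square$

**Proof of Theorem 3.** Stability follows from $4k\tau\le4/7<0.8\sin0.8$ and $\beta\tau\le1/7<0.8\cot0.8$. The function $z=z_1$ is the root with $|z|<1$ of
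$$
s^2z=k(s+\beta)e^{-s\tau}(1-z)^2. \tag{20}
$$
We first show that $z$ is the transform of a probability density on $[\tau,\infty)$. Call a function *positive* if it is the transform of a nonnegative measure.

Put $J=1+\beta(1-e^{-s\tau})/s$ and $z_0=\beta e^{-s\tau}/(s+\beta)$, so that $1-z_0=sJ/(s+\beta)$. The substitution $z=u+z_0(1-u)$ turns (20) into
$$
u=\frac{e^{-s\tau}\,(kJ^2-\beta+kJ^2u^2)}{s+B(s)},\qquad B(s)=\beta+(2kJ^2-\beta)e^{-s\tau}. \tag{21}
$$
Since $k\ge\beta$, the functions $J$, $kJ^2-\beta$ and $B$ are positive.

Let $\sigma=1/\tau$ and $x=(e-1)\beta\tau\le(e-1)/7$. Then
$$
\tau B(-\sigma)=2ek\tau(1+x)^2-x\le\tfrac{2e}7(1+x)^2-x<1,
$$
because the last expression is convex in $x$ and is below $0.78$ and $0.96$ at the two endpoints. Therefore
$$
\Gamma(s)=\frac{\sigma-B(-\sigma)}{s+\sigma}+\frac{B(-\sigma)-B(s)}{s+\sigma}
$$
is positive. For the second term, use $(e^{\sigma v}-e^{-sv})/(s+\sigma)=e^{\sigma v}\int_0^ve^{-(s+\sigma)t}dt$.

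We have $s+B=(s+\sigma)(1-\Gamma)$, and $s+B>0$ at $s=-\beta$. So $\Gamma(-\beta)<1$. Hence $1/(s+B)=(s+\sigma)^{-1}\sum_{j\ge0}\Gamma^j$ is positive, with a transform that converges at $s=-\beta$.

Iterate (21) from $u=0$. The kernels increase. At $s=-\beta$, the right side of (21) maps $1$ to $1$, so every iterate is at most $1$ there. The limit solves (21), and its kernel $\tilde u\ge0$ is supported in $[\tau,\infty)$ with $\int e^{\beta t}\tilde u(t)\,dt\le1$. The kernel of $u+z_0(1-u)$ is
$$
\tilde u(t)+\beta e^{-\beta(t-\tau)}\Big(1-\int_0^{t-\tau}e^{\beta v}\tilde u(v)\,dv\Big)\ge0\qquad(t\ge\tau).
$$
It has mass $1$, because $z_0(0)=1$. Its transform solves (20) and has modulus below $1$ for $\operatorname{Re}s>0$, so it is $z$.

It follows that $\gamma=(1-z)/s$ is positive with mass $1/c$. The signals $\Phi_i=(z^{i-1}\gamma)*w$ are then nondecreasing in $t$, nonincreasing in $i$, and at most $V/c$. For $n=\infty$, the linear solution is $e_i=\Phi_i$. For finite $n$ it is $\hat y_i=\hat y_0(z^i+z^{2n+1-i})/(1+z^{2n+1})$, as in [5]. This gives
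$$
e_i=\sum_{j\ge0}(-1)^j\Phi_{i+j(2n+1)}-\sum_{j\ge0}(-1)^j\Phi_{2n+2-i+j(2n+1)}\le\Phi_i\le V/c .
$$
So no pair collides if $M<1$.

Now let $M>1$ and $n=\infty$. Behind the first unlocked pair, $e_{i+1}=z*e_i$ is an average of values of $e_i$ that are at least $\tau$ old. Pairs therefore lock in order, at times at least $\tau$ apart. If this process ended, the motion would be admissible with finite reach, contrary to Theorem 1. $\square$

**Proof of Theorem 4.** (a) Put $n_1=\lfloor(1-\mu^{-1/4})n\rfloor$, and take $n$ large enough that $n_1+p\le n$. Define the stiffness of the cut at pair $m$ by
$$
D_m=\sum_{j<m\le i}k_{ij}(i-j).
$$
Test $L$ on the vector with entries $e^{\mathbf i\pi j/p}$ for $1\le j\le n_1+p$ and zero elsewhere. For $0\le d\le p$ we have $\sin(\pi d/(2p))\ge d/p$. A link of length $d$ crosses $d$ cuts, so
$$
\sum_{p<m\le n_1}D_m\le\sum_{1\le j<i\le n_1+p}k_{ij}(i-j)^2\le(n_1+p)D_*,\qquad D_*=\frac{p^2\Lambda}4. \tag{22}
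$$
By stability and (3), $D_*\le\pi p^2/(8\tau)$ and $\beta D_*\le V^2/(r\mu)^2$.

Let $X$ be the stopping distance of the leader, and put $t=(X+nr)/V$. Since $y_0(t)\ge Vt-X$ and every $e_l\le r$, we have $y_i(t)\ge(n-i)r$.

Suppose that pair $m$ has not collided by time $t$. Sum the equations of motion over $i\ge m$. Links within this group cancel. The links across the cut contribute through
$$
G_m=\sum_{j<m\le i}k_{ij}(y_j-y_i)\le rD_m .
$$
Integrating twice gives
$$
\frac{r(n-m)^2}2\le\sum_{i\ge m}y_i(t)=\int_0^{t-\tau}\big(1+\beta(t-\tau-v)\big)G_m(v)\,dv+\Xi_m\le rD_m\Big(t+\frac{\beta t^2}2\Big)+\Xi_m ,
$$
where $\Xi_m$ is the sum over $i\ge m$ of the twice-integrated noises. These are independent centred Gaussian variables of variance at most $g^2t^3/3$.

Put $x=rn^2(\mu^{-1/2}-\mu^{-1})/2$. The maximal inequality gives
$$
\mathbb P\big(\max_m\Xi_m>x\big)\le\exp\big(-3x^2/(2g^2nt^3)\big).
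$$
Since $t/n\to r/V$ and $3/8>1/3$, this is below the stated failure probability for large $n$. Without noise, $\Xi_m=0$.

Suppose that $\max_m\Xi_m\le x$. For $m\le n_1$ we have $(n-m)^2\ge n^2\mu^{-1/2}$. So each pair $m\in(p,n_1]$ that has not collided satisfies $n^2/\mu\le D_m(2t+\beta t^2)$. By (22), the number of such pairs is at most
$$
\frac\mu{n^2}\,(n_1+p)\,D_*(2t+\beta t^2)\le\frac{n_1}\mu+O(1).
$$
This proves (7). For a shift-invariant graph, $D_m=D$ in this range and $\beta D=V^2/(rM)^2$. The same argument then applies with $D_*=D$ and $\mu=M$.

(b) Choose $(\Lambda_0\tau,\beta\tau)\in S$ with $p\sqrt{\beta\Lambda_0}/2>V/r$, which is possible because $\mu<1$. For $p=1$, take $k_1=\Lambda_0/4$. For $p>1$, take $k_1=\varepsilon$, $k_p=\Lambda_0/4-\varepsilon$ and all other weights zero. Then $\Lambda\le\Lambda_0$, and $M<1$ for small $\varepsilon>0$. Decrease $\beta$ slightly, if necessary, to make $\delta>0$. Theorem 2(a) gives exactly $N^*\le p-1$ collisions. $\square$

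**Proof of Theorem 5.** Let $m_0=\lfloor V\tau/(\kappa r)\rfloor$. Since $C\le\Lambda$, (3) gives $W>V\tau/(\kappa r)\ge m_0$. As $b_m\le m$, we have $N^*\ge m_0$. Theorem 1 gives the lower bound.

For the upper bound, choose $(\Lambda\tau,\beta\tau)\in S$ with $V/(r\sqrt{\beta\Lambda})<m_0+1$. Take $k_j=\Lambda(p+1-j)/(p+1)^2$. Then
$$
\lambda=\Lambda(1-F_p),\qquad F_p(\vartheta)=\Big(\frac{\sin((p+1)\vartheta/2)}{(p+1)\sin(\vartheta/2)}\Big)^2\in[0,1],
$$
so the platoon is stable. For $|\vartheta|\le2\pi/(p+1)$, we have $1-F_p\ge(p\vartheta)^2/K$. On the rest of $[-\pi,\pi]$, we have $F_p\le\pi^2/((p+1)\vartheta)^2\le1/4$. Hence $\int|\log(1-F_p)|\,d\vartheta=O(1/p)$, and $C\to\Lambda$ as $p\to\infty$.

Averaging (1) over $\vartheta$ gives $C(1+\sum_jh_j^2)\le\Lambda$. Thus $\max_jh_j\to0$ and $b_{m_0+1}\to m_0+1$. For large $p$,
$$
m_0<W<b_{m_0+1}\le\mathbb EH .
$$
So $M<1$, $\delta>0$ and $N^*=m_0$. Theorem 2(a) completes the proof. $\square$

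## References

[1] G. Liu, C. Somarakis, and N. Motee, "Risk of cascading collisions in network of vehicles with delayed communication," arXiv:2312.17147.

[2] C. Somarakis, Y. Ghaedsharaf, and N. Motee, "Risk of collision and detachment in vehicle platooning: Time-delay-induced limitations and tradeoffs," *IEEE Transactions on Automatic Control*, vol. 65, no. 8, 2020.

[3] G. Liu, V. Pandey, C. Somarakis, and N. Motee, "Incremental risk assessment for cascading failures in large-scale multi-agent systems," arXiv:2604.06024.

[4] V. Pandey and N. Motee, "Entropic value-at-risk for inter-vehicle collision in platoons: Network- and delay-induced bounds on risk due to extreme events," arXiv:2605.08015.

[5] D. Martinec, I. Herman, Z. Hurák, and M. Šebek, "Wave-absorbing vehicular platoon controller," arXiv:1311.2095.

[6] C. E. Cantos, J. J. P. Veerman, and D. K. Hammond, "Signal velocity in oscillator arrays," arXiv:1307.7143.

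[7] I. Herman, D. Martinec, and J. J. P. Veerman, "Transients of platoons with asymmetric and different Laplacians," arXiv:1504.06075.

[8] N. Sugiyama and T. Nagatani, "Multiple-vehicle collision induced by a sudden stop in traffic flow," *Physics Letters A*, vol. 376, 2012.

[9] S. Darbha, S. Konduri, and P. R. Pagilla, "Benefits of V2V communication for autonomous and connected vehicles," *IEEE Transactions on Intelligent Transportation Systems*, vol. 20, no. 5, 2019.

[10] F. Spitzer, *Principles of Random Walk*, 2nd ed. Springer, 1976.

[11] V. Thomée, "Stability of difference schemes in the maximum-norm," *Journal of Differential Equations*, vol. 1, 1965.

[12] W. Yu, G. Chen, and M. Cao, "Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems," *Automatica*, vol. 46, no. 6, 2010.

[13] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
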